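# Projective simulation with a softmax policy can fail to converge for every discount factor between one half and one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyajian, Clausen, Trenkwalder, Dunjko and Briegel proved that a projective simulation agent with first-visit glow learns the optimal policy of an episodic Markov decision process when the discount factor is below $1/3$. They attributed this restriction to their method of proof. We show that a restriction is necessary, even for the annealed softmax policy that they propose. For every discount factor in $(1/2,1)$ we construct a finite environment in which this agent, with positive probability, oscillates forever and suffers linear regret. The same environment defeats all sufficiently slow monotone cooling schedules, and also accumulating glow. A known argument gives convergence below $1/2$, so the threshold is exact. The result amounts to a counterexample for on-policy Monte Carlo control with sample averages, Boltzmann exploration and a fixed initial distribution.

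## I. Introduction

Projective simulation (PS) describes a learning agent that deliberates by a random walk on a weighted network [1]. The weights change by local rules, and the walk can be quantized, which may speed up deliberation [2]. To interpret such speed-ups, one needs to know when the agent learns the right behavior.

Boyajian et al. [3] gave a guarantee of this kind for episodic Markov decision processes (MDPs). Their proof uses a contraction with constant $2\gamma/(1-\gamma)$, where $\gamma$ is the discount factor, and therefore stops at $\gamma=1/3$. It applies to policies that are greedy in the limit with infinite exploration (GLIE) [4]. Their concrete policy is a softmax whose inverse temperature grows at most logarithmically in the episode number, which keeps the agent local. They state that the bound on $\gamma$ is not intrinsic to the model.

This agent is an online form of Monte Carlo control [5]. For $\varepsilon$-greedy first-visit Monte Carlo control, Delattre and Fournier [6] proved convergence when $\gamma<1/2$, and they too expect the restriction to be unnecessary. Convergence for all $\gamma<1$ is known under uniformity assumptions on the updates [7, 8] and in feed-forward environments [9].

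The known counterexamples control the updates from outside the environment. Those of Bertsekas and Tsitsiklis [10, Example 5.12] and of [6] use specially chosen update schedules. The latter reaches every $\gamma>1/2$, but its authors stress that it does not concern the actual first-visit algorithm. Oliviers and Vinnicombe [11] treat sample averages, with initial state-action pairs chosen from the current estimates. For first visits they analyze the noise-free dynamics and simulate the random process. Chen [12] proves non-convergence for a state-value recursion with a common step size. Softmax policies are known to misbehave at fixed temperature [13, 14], or when cooling is too fast for adequate exploration [15]. None of these results covers the agent of [3].

Here we leave that agent unchanged and choose only the environment. We find that its guarantee extends to $1/2$ and no further, and that slower cooling does not help. To our knowledge, this is the first proof that tabular on-policy Monte Carlo control with sample averages can fail under a standard GLIE rule and a fixed initial distribution. Like [6, 10, 11], we exploit outdated estimates, and like [11] we use a ring and the large step size of a rarely used action. The main new element is that the environment generates the harmful update schedule itself, through a feedback effect of the softmax.

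Sections II and III fix the setting. Section IV contains the results, the construction and the core of the proof. The detailed estimates are in the appendices.

## II. Markov decision processes

We consider finite MDPs with bounded rewards and a terminal state. Each episode starts in a state drawn independently from a fixed distribution, and the agent chooses all actions, including the first. The return is $\sum_{t\ge0}\gamma^tR_{t+1}$, and $v_*$, $q_*$ are the optimal value functions.

We call an MDP *uniformly episodic* if the episode length has an exponential tail, uniformly over all behaviors. We write $B$ for the supremum of the absolute value of the return.

## III. Projective simulation

Each state-action pair $e$ carries a weight $h$, a glow value $g$ and a counter $N$, all initially zero. With the glow parameter matched to the discount factor as in [3], one time step performs

$$g\leftarrow\gamma g+\chi,\qquad N\leftarrow N+\chi,\qquad h\leftarrow h+gR_{t+1}.$$

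For *first-visit glow*, $\chi(e)$ indicates that $e$ is being used for the first time in the episode. For *accumulating glow*, it indicates any use of $e$. Glow is erased between episodes. In episode $m$ the agent chooses action $u$ in state $s$ with probability proportional to

$$\exp[\beta_m\tilde h(s,u)],\qquad \tilde h=h/(N+1),$$

using the current values of $\tilde h$.

We call a nonnegative schedule *slow* if

$$\beta_m\to\infty,\qquad 0\le\beta_{m'}-\beta_m\le\frac{\ln(m'/m)}{100B}\quad(m'\ge m).\tag{1}$$

The logarithmic schedules admitted in [3] are $\beta_m=c\ln m$ with $0<c\le1/(2n_sB)$, where $n_s$ is the number of nonterminal states. Our examples have $n_s\ge50$, so all of these are slow. Condition (1) also admits arbitrarily slow growth. If the initial distribution has full support, a slow schedule explores every pair infinitely often, and the policy is GLIE in the sense of [3].

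## IV. Limits of convergence of PS in episodic MDPs

### A. The threshold

The positive side is essentially due to Delattre and Fournier [6]. Appendix D adapts their argument to the online softmax.

**Theorem 1.** *Use first-visit glow and let $\beta_m\to\infty$. Suppose that $\gamma<1/2$, or that $\gamma=1/2$ and the MDP is uniformly episodic. If every pair is visited in infinitely many episodes, then $\tilde h\to q_*$ almost surely.*

Our main result is the converse.

**Theorem 2.** *For every $\gamma\in(1/2,1)$ there is a finite, uniformly episodic MDP with two actions, deterministic rewards and an initial distribution of full support, with the following property. For every slow schedule, and for first-visit or accumulating glow, there is an event of positive probability on which*

1. *the policy has no limit;*
2. *$\liminf_m\max_e|\tilde h_m(e)-q_*(e)|>0$;*
3. *in a set of episodes of density one, some state selects a strictly suboptimal action with probability at least $1/2$.*

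*In particular, the expected regret is linear in the number of episodes. Conditionally on a suitable finite history, the probability of the event is arbitrarily close to one.*

### B. The environment

All rewards are nonpositive, and we call their negatives *costs*. The actions are $a$ and $b$. Action $a$ is free, and $b$ costs $c_s>0$ in state $s$, except on the wires defined below. Thus $q_*(s,a)=0$ and $q_*(s,b)=-c_s$.

A *link of weight* $w$ is a transition of probability $w/\gamma$. The probability not assigned to links ends the episode. If a stationary policy takes $b$ with probability $p(s)$, its expected discounted costs satisfy

$$Q(s,u)=\text{cost}+\sum_{\text{links}}w\,D(s'),\qquad D(s)=(1-p(s))Q(s,a)+p(s)Q(s,b).\tag{2}$$

We choose parameters in the order $\epsilon,\xi,K,\nu,L,\ell$. The numbers $\epsilon,\xi,\nu$ are sufficiently small, and the integers $K,L,\ell$ sufficiently large, in terms of $\gamma$ and the earlier choices. Put

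$$\lambda=\frac{1+2\gamma}{4},\quad \rho=\epsilon^2,\quad\alpha=\epsilon^3,\quad\alpha'=\epsilon^4,\quad\tau=\frac{\rho\alpha'}{5(1-\rho)},$$

$$U_k=\lambda^k(\alpha'+\tau+2^k\tau).$$

Since $1/2<\lambda<\gamma$, the sequence $U_k$ is unbounded. This is where the threshold enters. Let $H$ be the least integer with $U_H\ge4$.

The MDP is a ring of $L$ identical *stages*. A stage contains a complete binary tree of height $H$, whose inner vertices we call *nodes*, and a *latch* above the root. The *input* of stage $i$ is the latch of stage $i-1\pmod L$. The stage also contains one *inverter* per leaf, *fuses* $F_1,\dots,F_J$, and a *feeder*.

| State | Link of $a$ | Cost $c_s$ | Links of $b$ |
|---|---|---|---|
| fuse $F_j$ | $\alpha$ to input | $\alpha(1-0.5\delta_j)$ | $(1+\epsilon)\alpha$ to input; $\delta_j$ to itself; $\nu_j$ to its recipient |
| inverter | $\alpha'$ to input | $\alpha'(1-0.7\rho)$ | $(1+\epsilon)\alpha'$ to input; $\rho$ to itself; $\rho\alpha'/\alpha$ to its side fuse |
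| leaf | $\alpha'$ to input | $\alpha'(1-1.3\rho)$ | $(1+\epsilon)\alpha'$ to input; $\rho$ to itself; $\rho$ to its inverter |
| node of height $k$ | $\lambda$ to left child | $2^{k-1}\lambda^k\tau$ | $\lambda$ to right child; $\lambda^k\tau/(4\alpha)$ to its side fuse |
| latch | $(1+\alpha)/U_H$ to root | $1$ | $1/2$ to its side fuse |
| feeder | $\nu$ to one fixed inverter | $\nu\alpha'/10$ | $1/2$ to the wire |

The *wire* is a deterministic path of $\ell$ states. It leads to a uniformly random state among the fuses and inverters of the stage. On the wire both actions are free and identical, so we disregard its states in statements about estimates.

Give the latch depth $0$, the root depth $1$, and so on. Each leaf, node or latch $v$ owns two consecutive fuses $F_j,F_{j+1}$. They are numbered recursively in the order left subtree, vertex, right subtree, with the latch last. Let $d$ be the depth of $v$.

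- $F_j$ has recipient $v$ and exponent $e_j=2d+1$.
- If $v$ is a node or the latch, $F_j$ is its side fuse, and $F_{j+1}$ has recipient $v$ and exponent $2d+2$.
- If $v$ is a leaf, $F_{j+1}$ has no recipient and is the side fuse of the inverter of $v$.

Set

$$\delta_j=K^{-(2H+3)(J+1-j)}\quad(0\le j\le J),\qquad \nu_j=\nu K^{e_j}/\delta_j .$$

The initial probability is $\varphi$ for each feeder, $\nu\varphi/\ell$ for each wire state and $\nu\varphi$ for every other state, where $\varphi$ normalizes. Off the wires every action can end the episode, so the MDP is uniformly episodic. All costs are at most $3$, so $1\le B\le3/(1-\gamma)$.

Fuses, inverters and leaves are together called *mixers*. Suppose that a stage takes only $a$ and its input has cost $I$. Then

$$Q(s,a)=\sigma_sI,\qquad Q(s,b)=c_s+\sigma'_sI.\tag{3}$$

For a mixer, $\sigma_s\in\{\alpha,\alpha'\}$ and $\sigma_s'=(1+\epsilon+O(\rho))\sigma_s$. For a node, $\sigma_s=\lambda^k\alpha'$ and $\sigma'_s=\lambda^k(\alpha'+\tau/4)$. For the latch, $\sigma_s\le\alpha'/2$ and $\sigma'_s=\alpha/2$. Hence

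$$2\epsilon^3\sigma_s\le10\epsilon c_s\ \text{ always},\qquad \sigma'_s\ge\sigma_s\ \text{ except at the feeder}.\tag{4}$$

Informally, the ring works as follows. A latch that overestimates the cost of $a$ takes $b$ for a long time, and the next stage learns the resulting high costs. When exploration corrects the latch, its cost falls abruptly. The self-links then make the fuses and inverters of the next stage mix their two actions. The fuses return to $a$ one after another, and until then they send traffic into the tree. This traffic locks the nodes onto $b$ in turn. Each level multiplies the excess cost by about $2\lambda>1$, which suffices to mislead the next latch.

### C. Proof of Theorem 2

Below, $\kappa$ denotes positive constants that may depend on the finished MDP and the schedule. The notation $o(\cdot)$ refers to late episodes and is uniform over the histories considered. Constants $C$ depend only on $\gamma,\epsilon,\xi$. Those in $O(\xi)$ depend only on $\gamma,\epsilon$, and those in $O(\epsilon)$ and $O(\rho)$ only on $\gamma$.

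*The initial history.* Take a large integer $M$. At each state off the wires, prescribe $M$ one-step episodes with action $a$ and $\lceil Me^{-B\beta_M}\rceil$ with action $b$. At the latch of stage $0$, replace some of the $a$-episodes by episodes that continue to the root, take $b$ at every node of the rightmost branch, and then end. Each of these has discounted cost at least $\gamma(U_H-\lambda^HU_0)>1.9$. We can therefore make the average cost of $a$ at this latch equal to $1+\alpha+o(1)$.

This history has positive probability. We condition on it and call its length $m_*$.

*Removing the noise.* For $m>m_*$, let $r_m(e)$ and $-r_m(e)f_m(e)$ be the conditional expectations, given earlier episodes, of the increments of $N(e)$ and $h(e)$ in episode $m$. Starting from $n=N$ and $y=-h/N$ at $m_*$, define

$$n_m=n_{m-1}+r_m,\qquad y_m=y_{m-1}+\frac{r_m}{n_m}(f_m-y_{m-1}).\tag{5}$$

We call $n$ the *count*, $y$ the *estimate* and $f$ the *target*. At a given state we write $n_a,n_b,y_a,y_b,f_a,f_b$ and suppress $m$. Let $\pi$ be the stationary policy given by

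$$\ln\frac{p}{1-p}=\beta_m(y_a-y_b).\tag{6}$$

From now on $Q$ and $D$ refer to $\pi$, and $\mu(s)$ is the probability that an episode under $\pi$ visits $s$.

**Lemma 1.** *All counts satisfy $n_m\ge\kappa me^{-B\beta_m}$. With conditional probability $1-O(1/m_*)$, the following hold for all $m>m_*$. We have $\tilde h=-y+o(1)$, the agent's action probabilities at the start of the episode are $(1+o(1))\pi$, and*

$$f=Q+O(m^{-1/4}),\qquad 1-o(1)\le\frac{r(s,u)}{\mu(s)\pi(u|s)}\le1+7\rho.\tag{7}$$

The rest of the argument is deterministic on this event. We use four terms.

- A stage is *at rest* if $y_a\le2\epsilon^3\sigma_s$ at all its states. Since always $y_b\ge c_s$, (4) then gives $y_b-y_a\ge(1-10\epsilon)c_s$.
- A stage is *ready* if it is at rest and all its states except the feeder satisfy

$$n_a\ge\nu\varphi m/3,\qquad n_b\le me^{-(1-11\epsilon)c_s\beta_m},\qquad y_b\le c_s+(1+3\alpha)\sigma'_s.\tag{8}$$

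- A fuse $F_j$ is *burnt* if $y_a\le\alpha(1-0.9\delta_j)$. It then has $p\le e^{-\kappa\beta_m}$.
- A latch is *set* if $y_a\ge1+\alpha/5$, $y_b\le1+\alpha/100$, $n_a\ge\nu\varphi m/3$, and its side fuse is burnt.

**Lemma 2.** *A stage other than $0$ that has been at rest since $m_*$ is ready. So is any stage that has been at rest on an interval $[m',m]$ with $\ln(m/m')\ge(L-2)\alpha\beta_{m'}/7$.*

**Lemma 3.** *Suppose that at a sufficiently late episode $m_1$ the latch of stage $i-1$ is set, all other stages are at rest, and stage $i$ is ready. Then there is $m_2\ge m_1e^{\alpha\beta_{m_1}/7}$ with these properties.*

1. *At $m_2$ the latch of stage $i$ is set and all other stages are at rest.*
2. *The stages other than $i-1$ and $i$ are at rest throughout $[m_1,m_2]$.*
3. *Throughout $[m_1,m_2]$ some state has $y_a\ge\alpha'/2$. Some state also has $p=1-o(1)$, except during $o(m_2)$ episodes in $[m_2/2,m_2]$.*

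Lemmas 1 and 2 are proved in App. A, and Lemma 3 in Apps. B and C.

For large $M$, the initial history satisfies the hypotheses of Lemma 3 with $i=1$. Whenever the lemma has been applied to stage $i$, stage $i+1$ has been at rest either since $m_*$ or during the last $L-2$ applications. By Lemma 2 it is ready, so Lemma 3 applies indefinitely.

Every latch is therefore set infinitely often and at rest infinitely often, which gives assertion 1. Assertions 2 and 3 follow from item 3 of Lemma 3, because $q_*(s,a)=0$ and the successive endpoints grow at least geometrically. Each state has positive initial probability, so the regret is linear. Letting $M\to\infty$ in Lemma 1 gives the last claim. ∎

## V. Conclusion

The convergence guarantee for the PS agent of [3] extends to discount factor $1/2$ and fails for every discount factor between $1/2$ and $1$. In our examples every pair is tried at least a constant times $m^{0.99}$ times in $m$ episodes, so exploration is plentiful. The failure arises because the two actions at a state average returns from different periods of the agent's life.

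The environments are very large, and our lower bound on the failure probability from an empty memory is extremely small. The theorem excludes a general guarantee, but does not suggest that failure is typical. It leaves open the case $\gamma=1$, since the wires rely on discounting. It also does not decide the $\varepsilon$-greedy question of [6], because the mixers rely on the softmax.

## Appendix A: Basic estimates

### 1. Proof of Lemma 1

Since $-B\le\tilde h\le0$, every action has probability at least $e^{-B\beta_m}/2$. Full support and the initial history give the bound on $n_m$. By (1), $n_m\ge\kappa m^{0.99}$.

The differences $N_m-n_m$ and $h_m+n_my_m$ are martingales. Their increments have uniformly bounded moments of every order, because episode lengths have exponential tails. By Burkholder's inequality their twelfth moments are $O(m^6)$. Markov's inequality and a union bound show that, with probability $1-O(1/m_*)$, they are all at most $m^{2/3}$ in absolute value for all $m>m_*$.

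When these bounds hold before episode $m$, we have $\tilde h=-y+O(m^{-0.3})$ during its first $\sqrt m$ steps. Longer episodes have superpolynomially small probability. Since $\beta_m=O(\ln m)$, a path of length $t\le\sqrt m$ has $(1+O(m^{-1/4}))^t$ times its probability under $\pi$. Summing over paths gives $f=Q+O(m^{-1/4})$, and shows that $r$ is $1+o(1)$ times its value under $\pi$.

Every cycle contains a mixer, and after a mixer the episode continues with probability at most $6\rho$. The expected number of visits to $s$ is thus at most $\mu(s)/(1-6\rho)$. This proves (7) for both kinds of glow. ∎

### 2. Averaging

By (5), $y_m$ is a weighted average of an earlier estimate $y_{m'}$, with weight $n_{m'}/n_m$, and the intervening targets. We use three consequences without further comment.

- An estimate moves by at most $B$ times the relative growth of its count.
- An earlier estimate is forgotten once the count has grown by a large factor.
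- A bound satisfied by an estimate and by all later targets persists.

For $0<x\le B$, condition (1) shows that $me^{-x\beta_m}$ is increasing and that

$$\sum_{k\le m}e^{-x\beta_k}\le\frac{me^{-x\beta_m}}{1-x/(100B)}.\tag{A1}$$

### 3. Bounds valid for every behavior

Assign the number $1+2\alpha$ to each latch, $3\sigma_s$ to each mixer, and $\lambda^k(2^k\tau+(k+3)\alpha')$ to each node of height $k$. For either action, the cost plus the weighted sum of these numbers over its links is at most the number of the state. The numbers therefore bound the expected cost under every behavior.

Applying this to the targets of $a$, and using $y_b\ge c_s$, gives at all times

$$y_a-y_b\le\begin{cases}2\rho\sigma_s&\text{mixer},\\ (k+2)\lambda^k\alpha'&\text{node of height }k,\\ 2\alpha&\text{latch}.\end{cases}\tag{A2}$$

At a feeder, for large $\ell$,

$$y_a\le3\nu\alpha',\qquad y_b\le\nu\alpha'/10+\gamma^\ell B\le\nu\alpha'/8.\tag{A3}$$

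### 4. Proof of Lemma 2

At rest, $n_a$ grows by at least $(1-o(1))\nu\varphi$ per episode. By (A1), $n_b$ grows in total by at most $3me^{-(1-10\epsilon)c_s\beta_m}$. By (3), $f_b\le c_s+(1+2\alpha)\sigma'_s+o(1)$.

In the first case, the initial values are $y_b=c_s$, $n_b=O(m_*e^{-B\beta_{m_*}})$ and $n_a\ge\nu\varphi m_*/2$. This gives (8).

In the second case, (1) yields

$$\beta_m\le\Big(\frac7{(L-2)\alpha}+\frac1{100B}\Big)\ln\frac m{m'}.$$

For large $L$ this implies $m'\le me^{-2B\beta_m}$. By Lemma 1, the episodes before $m'$ contribute a fraction $o(1)$ of every count, and (8) follows again. ∎

## Appendix B: Proof of Lemma 3, while the latch holds

Write $\beta=\beta_{m_1}$, and say that episode $m_1e^{t\beta}$ has *age* $t$. We need only ages up to $6\alpha$, for which $\beta\le\beta_m\le(1+\alpha)\beta$. Comparing counts gives the following rule.

**(F)** If from age $t$ on an action's estimate exceeds the other's by at most $x>0$, then from age $t+2x$ on it is, up to $O(e^{-\kappa\beta})$, an average of targets after age $t$.

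Let $\Lambda$ be the latch of stage $i-1$, and put $I=D(\Lambda)$. Let $m_0$ be the first episode at which $y_a-y_b<\alpha/10$ at $\Lambda$. Steps 1 and 2 concern episodes before $m_0$. There $p(\Lambda)=1-o(1)$, and so $1-o(1)\le I\le1+2\alpha$.

### 1. Stage $i$ keeps taking $a$

We claim that all its states except the feeder satisfy

$$y_b-y_a\ge(1-13\epsilon)c_s.\tag{B1}$$

Suppose this first fails at state $s$ and episode $m$. Until then, (3) and (4) give

$$y_a\le\sigma_s+10\epsilon c_s+o(1),\qquad f_b\ge c_s+\sigma_s-o(1).$$

Thus $y_b(m)$ is below all the targets since $m_1$ by at least $2\epsilon c_s$. It follows that $y_b$ has been increasing since $m_1$ and that $n_b(m)=O(n_b(m_1))$.

The estimate $y_a$ moves by $O(1/m)$ per episode, and the gap at $m_1$ was at least $(1-10\epsilon)c_s$. Hence the gap was at most $(1-12\epsilon)c_s$ during the last $\kappa m$ episodes. This gives $n_b(m)\ge\kappa me^{-(1-12\epsilon)c_s\beta_m}$, which exceeds the bound (8) on $n_b(m_1)$ by an unbounded factor. The contradiction proves (B1).

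Consequently the bound on $y_b$ in (8) persists, and

$$n_b=O\big(me^{-(1-13\epsilon)c_s\beta}\big).\tag{B2}$$

### 2. The other stages

By (B1) and (3), the input of stage $i+1$ costs at most $\alpha'=\epsilon^4$. Going around the ring, the resting stages remain at rest and the input of stage $i-1$ also costs at most $\alpha'$. The side fuse of $\Lambda$ therefore stays burnt, and $y_b(\Lambda)\le1+\alpha/100$ persists.

In stage $i-1$, apply (F) and (A2) to action $a$, first at the mixers and then at the nodes in order of height. Treat the feeder in the same way using (A3). At each step the states reached by $a$-links already take $a$, so $f_a\le\epsilon^4\sigma_s+o(1)$. Thus all states of this stage except $\Lambda$ satisfy the rest condition from age

$$t_1=4\rho\alpha+2\sum_{k\ge1}(k+2)\lambda^k\alpha'+6\nu\alpha'=O(\epsilon)\alpha$$

on. At the feeder of stage $i$ we have $f_a\ge0.9\nu\alpha'$. By (F) and (A3), it prefers $b$ by a fixed margin from age $t_1$ on.

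Let $\bar\pi$ take $b$ at $\Lambda$ and at the feeder of stage $i$, and $a$ elsewhere. Mark its quantities by a bar. From age $t_1$ until $m_0$,

$$\pi=\bar\pi+O(e^{-\kappa\beta}),\quad f=\bar Q+O(e^{-\kappa\beta}),\quad\mu=\bar\mu+o(1).\tag{B3}$$

Moreover, $1\le\bar I\le1+(\alpha')^{L-1}$.

### 3. The latch is released late and abruptly

At $m_1$ the gap at $\Lambda$ is at least $0.19\alpha$. As long as it is at least $\alpha/6$ and the age is at most $\alpha/7$, the count $n_a$ grows by at most $2m_1e^{(\alpha/7-\alpha/6)\beta}=o(m_1)$. So $y_a$ changes by $o(1)$, and $m_0$ has age greater than $\alpha/7$.

After age $t_1$ we have $f_a(\Lambda)\le\epsilon^4\sigma_\Lambda+o(1)$. By (F) and (A2), $m_0$ has age at most $5\alpha$. Since $y_a(\Lambda)\ge1$ at $m_0$, its count there is still $O(m_1e^{t_1\beta})$.

From $m_0$ on, $y_a-y_b\le0.11\alpha$ at $\Lambda$. Within the next

$$T=m_1e^{\alpha\beta/8}\le m_0e^{-\kappa\beta}$$

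episodes, its count $n_a$ is therefore multiplied by an unbounded factor. Meanwhile the other states outside stage $i$ still satisfy the rest condition. Indeed, at $m_0$ they have $y_a\le\epsilon^3\sigma_s$ and $n_a\ge\kappa m_0$, by (B3). Hence at $m_0'=m_0+T$ all stages except $i$ are at rest.

### 4. The memory of stage $i$ at the release

Consider a state of stage $i$ other than the feeder. By (B3), $y_a=\sigma_s\bar I+O(e^{-\kappa\beta})$ from age $2t_1$ on. At $m_0$ we have $n_a=(1+O(\rho))\bar\mu m_0$ and $n_b=o(m_0)$.

For a mixer, (8) now gives $y_b-y_a\le c_s+2\epsilon\sigma_s$. Compare the resulting lower bound on $n_b$ with (B2). Between ages $t_1$ and $t\ge3t_1$, the count $n_b$ grows by a factor at least $e^{(t-O(\epsilon)\alpha)\beta}$. So from some age $t_2=O(\epsilon)\alpha$ on, we also have $y_b=\bar Q(s,b)+O(e^{-\kappa\beta})$.

It follows that $p=(1+o(1))e^{-\beta_m\Delta}$, where $\Delta=\bar Q(s,b)-\bar Q(s,a)\le c_s+2\epsilon\sigma_s$. By (B2), the episodes before age $t_2$ contribute $o(pm_0)$ to $n_b(m_0)$. Equations (7) and (A1) now give, at $m_0$,

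$$\begin{gathered}\kappa pm_0\le n_b\le(1+9\rho)\,p\,n_a,\\ y_a=\sigma_s\bar I+o(1),\qquad y_b\ge(2+\epsilon-2\rho)\sigma_s.\end{gathered}\tag{B4}$$

During the next $T$ episodes, as long as $p$ has not doubled, both counts grow by a fraction $O(e^{-\kappa\beta})$. Hence (6) changes by $o(1)$, and (B4) still holds at $m_0'$.

## Appendix C: Proof of Lemma 3, setting the next latch

Put $m_2=(1+C_0\delta_J)m_0$, where $C_0$ is a constant of type $C$ fixed in Step 3.

### 1. Traffic

Call the links of weight $\nu_j$ *pulse links*. A walk in a stage reaches its input with probability at most $6\rho\le1/2$. A stage whose feeder is at rest launches walks into its remaining states with probability at most $C\nu\varphi$. Take $2^{-L}\le\nu$. As long as all feeders other than that of stage $i$ are at rest, summing around the ring gives:

- **(T1)** Each state of stage $i+1$, other than the feeder and the wire, has $\nu\varphi\le\mu\le C\nu\varphi$.
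- **(T2)** The tree or latch of stage $i$ is entered other than by a pulse link with probability at most $C\nu\varphi$.
- **(T3)** Each fuse and inverter of stage $i$ has $\varphi\,p(\text{feeder})/C\le\mu\le C\varphi$.

The same bounds hold for $\bar\mu$.

By (T1), each estimate $y_a$ in stage $i+1$ increases by at most $C\delta_J\sigma_s\le\epsilon^3\sigma_s$ on $[m_0,m_2]$. This also holds at its feeder, where $\mu=\varphi$. So stage $i+1$ stays at rest, and with it all stages except $i$. In particular, $I\le(\alpha')^{L-1}$ on $[m_0',m_2]$. From here on we work in stage $i$.

### 2. The mixers

Let $\rho_s$ be the weight of the self-link of a mixer. Define

$$p^*=\begin{cases}0.5&\text{fuse},\\ 0.7-D(\text{side fuse})/\alpha&\text{inverter},\\ 1.3-D(\text{inverter})/\alpha'&\text{leaf}.\end{cases}$$

Solving (2), with $\nu$ small and $L$ large, gives

$$\frac{f_b}{\sigma_s}=1+\rho_s\Big(\frac{p-p^*}{1-\rho_sp}\pm\frac\xi{10}\Big),\qquad f_a\le\frac{\xi\rho_s\sigma_s}{10}.\tag{C1}$$

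Here $\pm$ denotes an error bound. In particular, $D(s)=\sigma_s(p^*+O(\xi))$ whenever $p=p^*+O(\xi)$.

A superscript $0$ denotes a value at $m_0'$. Define the *wear* $w=\sum\mu/(\rho_sn_a^0)$, with the sum taken over episodes since $m_0'$. Then

$$1-\rho_s(2w+\xi/10)\le y_a/\sigma_s\le1+\rho_s\xi/10.\tag{C2}$$

The logit (6) changes by $o(1)$ per episode, and the change of $\beta_m$ contributes only $O(1/m_0)$. If $0.05\le p\le0.9$, then $y_b=y_a+o(1)$. In this range we have two drift estimates.

*Downward drift.* If $p\ge p^*+\xi$, then $y_b$ increases, by (C1) and (C2), while $y_a$ decreases by at least $\kappa/m_0$. The logit falls by at least $\kappa\beta/m_0$ per episode.

*Upward drift.* Suppose $p\le p^*-\xi$ and $w\le w_0:=\xi/1000$. Then $y_b-f_b\ge\xi\rho_s\sigma_s/2$ and $n_b\le3w_0\rho_sn_a^0$. So $y_b$ decreases by at least $8\mu\sigma_s/n_a^0$, whereas $y_a$ decreases by at most $2\mu\sigma_s/n_a^0$. The logit rises by at least $\kappa\beta/m_0$ per episode.

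Initially $p=o(1)$. The downward drift keeps $p\le0.5+2\xi$ at fuses and $p\le0.7+2\xi$ at inverters. Hence $p^*\ge0.19$ at every mixer at all times.

*Every mixer reaches $p=0.1$ within $o(m_0)$ episodes.* While $p<0.1$, (C1) gives $f_b\le\sigma_s(1-\rho_s/20)$. Suppose also that $n_b\le(1+\rho)n_b^0$. By (B4), the decrease of $y_b$ per episode is at least

$$\frac p{p^0}\,(1+\epsilon-O(\rho))\frac{\mu\sigma_s}{n_a^0}.$$

The decrease of $y_a$ is at most $(1+O(\rho))\mu\sigma_s/n_a^0$. Since $\rho=\epsilon^2$, the logit rises by at least $\kappa\beta/m_0$ per episode. As $n_b^0=O(p^0m_0)$, the count $n_b$ passes $(1+\rho)n_b^0$ within $o(m_0)$ episodes.

By then $y_b$ has fallen by at least $\kappa$, and $y_a$ only by $o(1)$. Suppose $p$ stays below $0.1$ for $m_0/\beta$ more episodes. During these, $y_b$ keeps falling and $p\ge p^0e^{\kappa\beta}$, so $n_b/n_b^0\to\infty$. This forces $y_b\le\sigma_s(1-\rho_s/20)+o(1)<y_a$, which contradicts $p<0.1$.

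The drift estimates now show that, after $o(m_0)$ episodes and while their wear is at most $w_0$, fuses and inverters behave as follows.

- A fuse has $p=0.5+O(\xi)$ and $D=\alpha/2+O(\xi)$. We call it *lit*.
- An inverter has $D=\alpha'(0.2+O(\xi))$ while its side fuse is lit. It has $D=\alpha'(0.7+O(\xi))$ from $o(m_0)$ episodes after that fuse is burnt. At all times $D\ge0.19\alpha'$.

By (T3), the wear of an inverter stays below $C\delta_J<w_0$ until $m_2$.

At a leaf, the upward drift keeps $p\ge0.09$ during these first $o(m_0)$ episodes. Once its inverter has settled, $p^*=1.1+O(\xi)$, so $f_b\le\alpha'-\tau/2+O(\xi)$ for every $p$. Since $n_b=o(m_0)$, after $o(m_0)$ more episodes we have $y_b\le\alpha'-\tau/3$ and $y_a=\alpha'+O(\xi)$.

As long as $y_b\le\alpha'-\tau/4$, the leaf has $p=1-o(1)$, and $y_a$ moves by $o(1)$. By (C1), its cost is then, up to $O(\xi)$,

$$\alpha'-\tau/2\quad\text{or}\quad\alpha'+2\tau=U_0,\tag{C3}$$

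according as the side fuse of its inverter is lit or burnt.

### 3. The timetable

Once the inverters have settled, the feeder has $f_a\ge0.18\nu\alpha'$ and $n_a=o(m_0)$. When $n_a$ has grown by a large constant factor, $y_a\ge0.15\nu\alpha'$. By (A3), action $a$ then has probability $o(1)$. Hence $\sum(1-p)=o(m_0)$ at the feeder on $[m_0,m_2]$.

By (T3), the wear of $F_j$ after $\theta m_0$ episodes lies between $\theta/(C\delta_j)-o(1)$ and $C\theta/\delta_j$. At wear $3$ we have $n_a\ge(1+1.4\delta_j)n_a^0$, because $p\le0.5+2\xi$. The fuse is then burnt and stays so. Thus, for a suitable $C_0$, the fuse $F_j$ is lit until episode $(1+\delta_j/C_0)m_0$ and burnt from episode $(1+C_0\delta_j)m_0$ on.

In the interval

$$W_j=\big[(1+C_0\delta_{j-1})m_0,\ (1+\delta_j/C_0)m_0\big],$$

the fuses before $F_j$ are burnt and all the others are lit.

Call an increase of counts *mass*, and measure it in units of $\nu\varphi m_0$. By the definitions of $\nu_j$ and $\delta_j$, the pulse link of $F_j$ delivers mass

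$$\le C\ \text{ before }W_j,\qquad\ge K^{e_j}/C\ \text{ during }W_j,\qquad\le CK^{e_j}\ \text{ in total}.\tag{C4}$$

After the fuse is burnt it delivers mass $o(1)$. The ancestors of a vertex of depth $d$ have exponents at most $2d$. Together with (T2), this gives:

**(M)** The counts of a vertex of depth $d$ at $m_0$, and all the mass it receives other than from its own fuses, total at most $CK^{2d}$.

### 4. Subtrees that have not yet been processed

We claim that, after $o(m_0)$ episodes, a vertex of height $k$ has

$$D=\lambda^k(\alpha'-\tau/2)+O(\xi)\tag{C5}$$

as long as all fuses of its subtree are lit. For leaves this is (C3). Suppose it holds for both children of a node. Since $y_a^0=\lambda^k\alpha'+O(\xi)$ and $c_s\ge\lambda^k\tau$,

$$f_a\le y_a^0-\lambda^k\tau/3,\qquad f_b\ge y_a^0+\lambda^k\tau/3 .$$

At this time $n_b=o(m_0)$, and from then on $y_a\le y_a^0+o(1)$. Multiplying $n_b$ by a large constant would make $y_b\ge y_a^0+\kappa$, so $b$ receives only mass $o(1)$.

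Consequently $b$ cannot remain preferred for more than $o(m_0)$ episodes. Within that time $y_b$ reaches $y_a^0-o(1)$, and this lower bound persists. Action $a$ receives the remaining traffic, so for each small fixed $\theta>0$ we have $y_a\le y_a^0-\kappa\theta$ after $\theta m_0$ episodes. Hence $p=o(1)$ after $o(m_0)$ episodes, which proves (C5).

We must also check that these first $o(m_0)$ episodes do not raise $y_b$ at a node or at the latch. Let $Y=c_s+(1+3\alpha)\sigma_s'$. On $[m_0/2,m_0]$ we had $y_b\le Y$ and $y_a=y_a^0+o(1)$. Therefore

$$n_b(m_0)\ge m_0\exp[-\beta_{m_0}(Y-y_a^0+o(1))].$$

Fix $\theta>0$. Among the first $o(m_0)$ episodes after $m_0$, those with $y_b\ge Y+\theta$ add at most $m_0\exp[-\beta_{m_0}(Y+\theta-y_a^0-o(1))]=o(n_b)$ to the count. Thus at the end of these episodes

$$y_b\le Y+o(1).\tag{C6}$$

### 5. Processing the tree

We prove the following by induction on the height $k$. From $o(m_0)$ episodes after all fuses of its subtree are burnt until $m_2$, a vertex has $p=1-o(1)$ and $D=U_k+O(\xi)$. Let the vertex have depth $d$ and own the fuses $F_j,F_{j+1}$. We take $K$ so large that errors $C/K$ are below $\xi$.

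*Leaves.* During $W_j$, action $b$ receives mass at least $K^{2d+1}/C$ at the lower cost in (C3). The fuse $F_j$ is burnt before $F_{j+1}$ ceases to be lit. By (M), the later traffic moves $y_b$ by at most $C/K$. So $y_b\le\alpha'-\tau/4$ until $m_2$, and (C3) gives the claim.

*Nodes and the latch.* Define four levels $V_0<V_1<V_2<V_3$.

| | $V_0$ | $V_1$ | $V_2$ | $V_3$ |
|---|---|---|---|---|
| node | $c_s+\lambda^k(\alpha'-\tau/2)$ | $V_0+\lambda^k\tau/8$ | $c_s+\lambda^k(\alpha'+\tau/2)$ | $c_s+\lambda^k(\alpha'+\tau)$ |
| latch | $1$ | $1+\alpha/4$ | $1+0.6\alpha$ | $1+\alpha$ |

For a node, $V_3=\lambda U_{k-1}$. By induction, $f_a=V_3+O(\xi)$ from the start of $W_j$ on, apart from a negligible delay of $o(m_0)$ episodes. The same holds at the latch, by the weight of its $a$-link.

Until $F_{j+1}$ is burnt, the right child of a node satisfies (C5). After the initial episodes treated in Step 4, we therefore have $f_b\le V_1+O(\xi)$ until that time. Since $Y<V_2$, (C6) gives $y_b\le V_2$ until then. More precisely, $f_b=V_1+O(\xi)$ during $W_j$, and $f_b=V_0+O(\xi)$ from the start of $W_{j+1}$ until $F_{j+1}$ is burnt.

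At the start of $W_j$ both counts are at most $CK^{2d}$ in units of mass. Once $a$ has received a large constant multiple of this, $y_a\ge(V_2+V_3)/2$, and $a$ has probability $o(1)$. So $a$ receives mass at most $CK^{2d}$ before $F_{j+1}$ is burnt.

By (C4), action $b$ then receives mass at least $K^{2d+1}/C$ during $W_j$. While it receives the second half of this mass, $y_b\ge V_1-O(\xi)$. In one of these episodes $y_a\ge y_b-\xi$, since otherwise that mass would be $o(1)$. As $f_a>V_1$, it follows that

$$y_a\ge V_1-O(\xi)\quad\text{from then until }m_2.\tag{C7}$$

During $W_{j+1}$, action $b$ receives mass at least $K^{2d+2}/C$ with target $V_0+O(\xi)$. Its earlier mass is at most $CK^{2d+1}$. By (M), its mass after $F_{j+1}$ is burnt is at most $CK^{2d}$. Hence

$$y_b\le V_0+O(\xi)\quad\text{from the end of }W_{j+1}\text{ until }m_2.\tag{C8}$$

By (C7) and (C8), the vertex keeps $p=1-o(1)$ until $m_2$, even when the true cost of $b$ rises. Once the right subtree of a node is processed, its cost is $c_s+\lambda U_{k-1}+O(\xi)=U_k+O(\xi)$. This completes the induction.

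At the latch, (C7) and (C8) give $y_a\ge1+\alpha/5$ and $y_b\le1+\alpha/100$ at $m_2$. Its side fuse is burnt, and $n_a\ge\nu\varphi m_2/3$ by App. B.4. So the latch is set. Together with App. B and Step 1, this proves items 1 and 2 of Lemma 3.

For item 3, use $\Lambda$ before $m_0$ and any leaf of stage $i$ afterwards. The leaf has $y_a=\alpha'+O(\xi)$ on $[m_0,m_2]$, and $p=1-o(1)$ after the first $o(m_0)$ of these episodes. ∎

## Appendix D: Proof of Theorem 1

We use the one-sided comparison of [6]. By the strong law for bounded martingale differences, $\tilde h_m(e)$ differs by $o(1)$ from the average of the conditional expected returns at the first visits to $e$. Each of these is at most $q_*(e)$. Thus $\limsup_m\tilde h_m\le q_*$.

Let $E=\limsup_m\max_e(q_*-\tilde h_m)_+(e)$. Within an episode, $\tilde h$ changes by $O(1/\min_eN(e))=o(1)$. The softmax average of $\tilde h(s,\cdot)$ is within $O(1/\beta_m)$ of its maximum. So at each step of a late episode, the conditional expectation of $v_*(S_t)-q_*(S_t,A_t)$ is at most $E+o(1)$.

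Telescoping the Bellman equation shows that the conditional expected return after a visit to $e$ is at least $q_*(e)-\vartheta(E+o(1))$. Here

$$\vartheta=\sup\sum_{t\ge1}\gamma^t\Pr\{S_t\text{ is not terminal}\}\le\frac\gamma{1-\gamma},$$

with the supremum taken over initial pairs and behaviors. Under either hypothesis, $\vartheta<1$. Averaging gives $E\le\vartheta E$, so $E=0$. ∎
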